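# Stepsize thresholds for projection algorithms between incremental gradient and steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a sum of $M$ convex functions over an intersection of closed convex sets by a projection algorithm with a parameter $\mu$. The algorithm is the incremental gradient method at $\mu=0$ and steepest descent at $\mu=\infty$. If the gradient of the sum is $L$-Lipschitz, both extreme methods admit every constant stepsize $\alpha<2/L$. We ask whether the methods between them do too. For least squares the answer is yes. For general convex components it is no: the algorithm is nonexpansive when $\alpha L\Lambda\le 2$, where $\Lambda$ is the largest eigenvalue of a generalized Lehmer matrix, and it can be exponentially sensitive to its initial point for every larger stepsize. The threshold for convergence has the same order, and the same asymptotics when $\mu\ne1$. As $M\to\infty$, it tends to $2(1-\mu)/((1+\mu)L)$ for $\mu<1$ and is of order $1/(ML)$ for $1\le\mu<\infty$. If the components have a common feasible minimizer, the stepsize $1/L$ works for all $M$ and $\mu$.

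**Keywords:** Composite minimization, projection algorithm, stepsize threshold, Lehmer matrix.

**2020 MSC:** 90C25, 47H09, 65K05.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in C:=\bigcap_{i=1}^N C_i} f(x)=\sum_{j=1}^M f_j(x). \tag{1.1}$$

Here $M\ge2$, the $C_i$ are closed convex subsets of a real Hilbert space $H$ with $C\neq\emptyset$, and the $f_j:H\to\mathbb R$ are convex and Fréchet differentiable. Throughout, the gradient of the *sum* $f$ is $L$-Lipschitz. Gradients are not assumed bounded.

The *incremental gradient algorithm* (IGA) moves after each evaluation of a component gradient. The *steepest descent algorithm* (SDA) evaluates all $M$ gradients before it moves. Bertsekas [3] joined the two by a one-parameter family. Yang and Xu [12] combined IGA with an average of projections, and Shi, Ansari, Wen and Yao [9] did the same for the whole family.

**Algorithm 1.1.** Fix $\mu\in[0,\infty]$ and weights $\beta_i>0$ with sum one, and let $T=\sum_i\beta_iP_{C_i}$. Starting from $x_0\in H$, compute

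$$\begin{cases}x_{n,0}=x_n,\\ x_{n,j}=x_n-\alpha_n\sum_{k=1}^j\omega_{k,j}(\mu)\nabla f_k(x_{n,k-1}),& j=1,\dots,M,\\ x_{n+1}=Tx_{n,M},\end{cases}$$

where

$$\omega_{k,j}(\mu)=\frac{1+\mu+\dots+\mu^{j-k}}{1+\mu+\dots+\mu^{M-k}}$$

and the weights at $\mu=\infty$ are defined as limits.

For a constant stepsize $\alpha>0$, write $G$ for the map $x_n\mapsto x_{n,M}$, so that $x_{n+1}=TGx_n$. Bertsekas [3] proved convergence for unconstrained linear least squares when $\alpha$ is sufficiently small. Diminishing stepsizes are treated in [9, 12], and rates for $\mu=0$ in [6]. Wu, Shi and Chen [11] studied constant and dynamic stepsizes under bounded gradients. For a constant stepsize they bound $\liminf f(x_n)$, which does not decide whether the iterates converge.

At the two ends of the family this is settled by a classical argument. The map $G$ is a composition of gradient steps when $\mu=0$ and a single gradient step when $\mu=\infty$. In both cases it is averaged for $\alpha L<2$, so $\{x_n\}$ converges weakly whenever $TG$ has a fixed point. As usual for a constant stepsize, the limit need not solve (1.1) exactly. Our question is:

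*Does a stepsize that is safe for both IGA and SDA remain safe between them? If not, what is the correct threshold?*

For $0<\mu<\infty$, put $s_j=\mu^j+\dots+\mu^M$ and define

$$W_{kj}=\frac{\min\{s_k,s_j\}}{\max\{s_k,s_j\}},\qquad \Lambda=\Lambda_M(\mu)=\lambda_{\max}(W). \tag{1.2}$$

Set $W=I$ for $\mu=0$ and $W_{kj}\equiv1$ for $\mu=\infty$. At $\mu=1$, reversing the indices gives Lehmer's matrix $\min\{k,j\}/\max\{k,j\}$, see [7].

The *stability threshold* is the supremum of the numbers $\tau$ such that $G$ is nonexpansive for every problem with $\alpha L<\tau$. The *convergence threshold* $\tau_M(\mu)$ is the supremum of the $\tau$ such that $\{x_n\}$ converges weakly, from every initial point, for every problem with $\alpha L<\tau$ and $\operatorname{Fix}(TG)\neq\emptyset$.

We prove that both thresholds equal $2$ for every $\mu$ if only quadratic components are allowed. For general convex components and $0<\mu<\infty$, the stability threshold is exactly $2/\Lambda$, and $2/\Lambda\le\tau_M(\mu)\le32/\Lambda$. The behavior as $M\to\infty$ is as follows, where $j_{1,1}$ is the first positive zero of the Bessel function $J_1$.

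| Parameter | Stability threshold | Convergence threshold |
|---|---|---|
| $\mu=0$ | $2$ | $2$ |
| $0<\mu<1$ | $\to 2(1-\mu)/(1+\mu)$ | $\to 2(1-\mu)/(1+\mu)$ |
| $\mu=1$ | $\sim j_{1,1}^2/(4M)\approx3.67/M$ | $\Theta(1/M)$ |
| $1<\mu<\infty$ | $\sim2/M$ | $\sim2/M$ |
| $\mu=\infty$ | $2$ | $2$ |

An intermediate method can thus require a stepsize about $M$ times smaller than either extreme. This happens already for $f(x)=\frac L2\|x\|^2$ without constraints. We also prove that the loss in the convergence threshold is at most a factor two when the components have a common minimizer in $C$.

Several ideas come from earlier work. Lemma 2.2 is the algebraic stability identity of Burrage and Butcher [4], specialized to Algorithm 1.1. Sanz-Serna and Zygalakis [8] use that identity for Runge–Kutta discretizations of a single convex gradient. The constant $2(1-\mu)/(1+\mu)$ corresponds to the circle criterion bound for the heavy ball method with momentum $\mu$ and learning rate $\alpha(1-\mu)$, see [10]. Attia and Koren [1] obtained instability of Nesterov's method by placing curvature along an orbit, and Goujaud, Taylor and Dieuleveut [5] used circular orbits for the heavy ball method. These works treat a single function. To our knowledge, the thresholds of Algorithm 1.1 have not been studied for $0<\mu<\infty$.

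## 2. Preliminaries

A map $R:H\to H$ is *averaged* if, for some $c>0$ and all $x,y$,

$$\|Rx-Ry\|^2\le\|x-y\|^2-c\|(I-R)x-(I-R)y\|^2.$$

We use the following standard facts.

**Lemma 2.1** ([2]).

(i) *A convex Fréchet differentiable function $\phi$ has an $L$-Lipschitz gradient if and only if $\frac L2\|\cdot\|^2-\phi$ is convex. In that case*

$$\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\le\tfrac L2\|x-y\|^2. \tag{2.1}$$

(ii) *The map $T$ is averaged, and a composition of averaged maps is averaged. If an averaged map has a fixed point, its iterates converge weakly to a fixed point.*

(iii) *If $S\ne\emptyset$, $\lim\|x_n-p\|$ exists for all $p\in S$, and every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

For $J\subset\{1,\dots,M\}$, let $f_J=\sum_{j\in J}f_j$. The function $\frac L2\|\cdot\|^2-f_J=(\frac L2\|\cdot\|^2-f)+\sum_{j\notin J}f_j$ is convex. Hence (2.1) holds for every $f_J$, and in particular for every component.

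Given $x,g_1,\dots,g_M\in H$, define

$$y_j=x-\alpha\sum_{k<j}(1-W_{kj})g_k,\qquad x^+=x-\alpha\sum_jg_j,\qquad Q(g)=\sum_{k,j}W_{kj}\langle g_k,g_j\rangle. \tag{2.2}$$

We have $\omega_{k,j-1}=1-W_{kj}$ for $k<j$, and $\omega_{k,M}=1$. Thus, if $x=x_n$ and $g_j=\nabla f_j(y_j)$, then $y_j=x_{n,j-1}$ and $x^+=Gx$. We call the $y_j$ the *inner points*. Note that $Q(g)\le\Lambda\sum_j\|g_j\|^2$.

**Lemma 2.2.** *For all vectors related by (2.2) and all $p\in H$,*

$$\|x^+-p\|^2=\|x-p\|^2-2\alpha\sum_j\langle g_j,y_j-p\rangle+\alpha^2Q(g).$$

*Proof.* Expand $\|x-p-\alpha\sum_j g_j\|^2$ and substitute

$$\langle g_j,x-p\rangle=\langle g_j,y_j-p\rangle+\alpha\sum_{k<j}(1-W_{kj})\langle g_k,g_j\rangle.\qquad\square$$

The next lemma expresses $W$ as an average over divisions of the components into consecutive batches. It is the reason some of our bounds depend on neither $M$ nor $\mu$.

**Lemma 2.3.** *If $\|\sum_{j\in J}g_j\|^2\le\sum_{j\in J}c_j$ for every interval of indices $J$, then $Q(g)\le\sum_{j=1}^Mc_j$.*

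*Proof.* Cut $\{1,\dots,M\}$ between $i$ and $i+1$ with probability $1-W_{i,i+1}$, independently for each $i$. Two indices $k<j$ stay in the same interval with probability $\prod_{i=k}^{j-1}W_{i,i+1}=W_{kj}$. Summing over the resulting intervals $J$ gives

$$Q(g)=\mathbb E\sum_J\Big\|\sum_{j\in J}g_j\Big\|^2\le\sum_jc_j.\qquad\square$$

**Lemma 2.4.**

(i) *If $0<\mu<1$, then $\Lambda\le\frac{1+\mu}{1-\mu}$, and $\Lambda\to\frac{1+\mu}{1-\mu}$ as $M\to\infty$.*

(ii) *If $1<\mu<\infty$, then $M-\frac2{\mu-1}\le\Lambda\le M$.*

(iii) *If $\mu=1$, then $\Lambda/M\to8/j_{1,1}^2$.*

*Proof.* The eigenvalue $\Lambda$ lies between the average and the largest row sum of $W$. For $k\le j$ and $\mu\ne1$, we have $W_{kj}=(\mu^j-\mu^{M+1})/(\mu^k-\mu^{M+1})$. Therefore

$$\mu^{j-k}(1-\mu^{M-j+1})\le W_{kj}\le\mu^{j-k}\qquad(\mu<1), \tag{2.3}$$

$$0\le1-W_{kj}\le\mu^{j-M-1}\qquad(\mu>1). \tag{2.4}$$

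Summing these bounds proves (i) and (ii).

For $\mu=1$, let $k(s,t)=\min\{s,t\}/\max\{s,t\}$. Then $\Lambda/M$ is the norm of the integral operator on $L^2(0,1)$ with kernel $k(\lceil Ms\rceil,\lceil Mt\rceil)$. By dominated convergence, these operators tend in Hilbert–Schmidt norm to

$$(\mathcal K\phi)(t)=\frac1t\int_0^ts\phi(s)\,ds+t\int_t^1\frac{\phi(s)}s\,ds.$$

Take $z=j_{1,1}$ and $\phi(t)=J_2(z\sqrt t)$. Both $\psi=\mathcal K\phi$ and $\psi=8\phi/z^2$ are bounded and satisfy

$$t^2\psi''+t\psi'-\psi=-2t\phi,\qquad\psi(1)+\psi'(1)=0.$$

For the first function, differentiate. For the second, use Bessel's equation and $zJ_2'(z)+2J_2(z)=zJ_1(z)=0$. Their difference has the form $at+b/t$. Boundedness gives $b=0$, and the boundary condition gives $a=0$.

The first positive zero of $J_2$ exceeds $z$, so $\phi>0$ on $(0,1]$. A positive eigenfunction of a positive symmetric kernel belongs to the largest eigenvalue. Hence $\|\mathcal K\|=8/z^2$. $\square$

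The last two lemmas are used to construct examples. For symmetric $d\times d$ matrices $A=(A_1,\dots,A_M)$, let $G[A]$ be the linear map $x\mapsto x^+$ obtained from (2.2) with $g_j=A_jy_j$. For smooth components, the chain rule gives $DG(x)=G[A]$ with $A_j=\nabla^2f_j(y_j)$. Call $A$ *admissible* if $0\prec A_j\prec LI$ for all $j$.

**Lemma 2.5.** *Suppose that vectors in $\mathbb R^d$ satisfy (2.2) and $L\langle g_j,y_j\rangle>\|g_j\|^2$ for all $j$. Then $G[A]x=x^+$ for some admissible $A$.*

*Proof.* Let $\Pi_j$ be the orthogonal projection onto $y_j^\perp$, and put $A_j=g_jg_j^\top/\langle g_j,y_j\rangle+\varepsilon\Pi_j$. Then $A_jy_j=g_j$ and $A_j\succ0$. For small $\varepsilon>0$, also $A_j\prec LI$. $\square$

**Lemma 2.6.** *Let $f_j^0(x)=\frac{\lambda_jL}2\|x\|^2+\langle b_j,x\rangle$ on $\mathbb R^d$, where $\lambda_j>0$, $\sum\lambda_j=1$ and $\sum b_j=0$. Let $Y\subset\mathbb R^d$ have no accumulation point. Assign to each $y\in Y$ an index $j(y)$ and a symmetric matrix $0\prec A_y\prec LI$. Then there are convex $C^\infty$ functions $f_j$ such that*

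(i) $\sum_jf_j(x)=\frac L2\|x\|^2$;

(ii) *$\nabla f_j=\nabla f_j^0$ on $Y$, and $f_j=f_j^0$ outside any prescribed neighborhood of $Y$;*

(iii) *$\nabla^2f_{j(y)}=A_y$ on a neighborhood of each $y\in Y$.*

*Proof.* Choose disjoint balls $B(y,r_y)$, $r_y\le1$, inside the prescribed neighborhood. They form a locally finite family, so it suffices to modify the functions in one ball.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $j=j(y)$ and $B=A_y-\lambda_jLI$, set

$$\psi(x)=\chi\Big(\varepsilon\log\frac{\|x-y\|}{r_y}\Big),\qquad h(x)=\tfrac12\psi(x)\langle B(x-y),x-y\rangle,$$

where $\psi(y)=1$. The function $\psi$ equals $1$ near $y$ and vanishes outside the ball. Its first and second derivatives are $O(\varepsilon/\|x-y\|)$ and $O(\varepsilon/\|x-y\|^2)$. Hence $\nabla^2h=\psi B+O(\varepsilon)$ uniformly.

Add $h$ to $f_j^0$, and subtract $\frac{\lambda_i}{1-\lambda_j}h$ from $f_i^0$ for each $i\ne j$. This preserves the sum and the gradients at $y$. Up to $O(\varepsilon)$, the new Hessians are

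$$(1-\psi)\lambda_jLI+\psi A_y\qquad\text{and}\qquad(1-\psi)\lambda_iLI+\psi\frac{\lambda_i}{1-\lambda_j}(LI-A_y).$$

These matrices are positive definite uniformly in $\psi\in[0,1]$, so a small $\varepsilon$ preserves convexity. Near $y$, the Hessian of $f_j$ is exactly $A_y$. $\square$

## 3. Convergence analysis for three types of components

When $G$ is nonexpansive, the hypothesis $\operatorname{Fix}(TG)\ne\emptyset$ holds if one set $C_i$ is bounded. Indeed, $\|TGx\|\le(1-\beta_i)\|x\|+\mathrm{const}$, so $TG$ maps a large ball into itself and Browder's fixed point theorem [2] applies.

### 3.1. Quadratic components

For least squares, every member of the family satisfies the same inequality as a steepest descent step, with the same constant.

**Theorem 3.1.** *Let $\nabla f_j(x)=A_jx-b_j$, where the $A_j$ are bounded, self-adjoint and positive semidefinite. If $0<\alpha L<2$, then for every $\mu\in[0,\infty]$,*

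$$\|Gx-Gx'\|^2\le\|x-x'\|^2-\frac{2-\alpha L}{\alpha L}\|(I-G)x-(I-G)x'\|^2. \tag{3.1}$$

*Moreover:*

(i) *if $\operatorname{Fix}(TG)\ne\emptyset$, then $\{x_n\}$ converges weakly to a fixed point;*

(ii) *if $f$ is strongly convex, then $TG$ has a unique fixed point, and $\{x_n\}$ converges to it linearly in norm.*

*The bound $2$ is sharp for every $M$ and $\mu$.*

*Proof.* Put $u=x-x'$, let $u_j$ be the differences of the corresponding inner points, and let $g_j=A_ju_j$. These vectors satisfy (2.2). For an index set $J$ and a unit vector $e$, the Cauchy–Schwarz inequality gives

$$\Big\langle\sum_{j\in J}g_j,e\Big\rangle^2\le\sum_{j\in J}\langle A_je,e\rangle\sum_{j\in J}\langle A_ju_j,u_j\rangle\le L\sum_{j\in J}\langle g_j,u_j\rangle. \tag{3.2}$$

Let $E=\sum_j\langle g_j,u_j\rangle$. Lemma 2.3 yields $Q(g)\le LE$, and so by Lemma 2.2,

$$\|Gx-Gx'\|^2\le\|u\|^2-\alpha(2-\alpha L)E. \tag{3.3}$$

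Taking all indices in (3.2) gives $\|(I-G)x-(I-G)x'\|^2\le\alpha^2LE$. This proves (3.1), and (i) follows from Lemma 2.1.

Suppose now that $\sum_jA_j\succeq mI$ with $m>0$. Since $\|g_k\|\le\sqrt{LE}$, we have

$$\|A_j^{1/2}u\|\le\|A_j^{1/2}u_j\|+\sqrt L\,\|u-u_j\|\le(1+\alpha LM)\sqrt E.$$

Hence $m\|u\|^2\le M(1+\alpha LM)^2E$. By (3.3), $G$ is a strict contraction, which proves (ii).

For sharpness, take $C_i=H=\mathbb R$, $f_1=\frac L2x^2$ and all other components zero. Then $x_{n+1}=(1-\alpha L)x_n$. $\square$

### 3.2. General convex components

Inequality (3.2) uses the fact that the Hessians are constant. In general they are evaluated at different inner points, and each can have norm close to $L$ there. The next theorem determines the exact cost.

**Theorem 3.2.** *Let $0<\mu<\infty$.*

(i) *If $\alpha L\le2/\Lambda$, then $G$ is nonexpansive. If $\alpha L<2/\Lambda$ and $\operatorname{Fix}(TG)\ne\emptyset$, then $\{x_n\}$ converges weakly to a fixed point.*

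(ii) *If $2/\Lambda<\alpha L<2$, there are $\rho>1$ and convex $C^\infty$ functions $f_j$ on $\mathbb R^2$, all minimized at $0$ and with sum $\frac L2\|x\|^2$, such that*

$$\operatorname{Lip}(G^n)\ge\rho^n\qquad\text{for all }n\ge1.$$

Since $\Lambda>1$, the interval in (ii) is nonempty. Larger stepsizes are covered by applying (ii) with a smaller $L$. Thus the stability threshold equals $2/\Lambda$.

*Proof.* (i) For two initial points $x,x'$, let $u_j$ and $g_j$ be the differences of the inner points and of the gradients there. Adding (2.1) to its symmetric counterpart gives $\langle g_j,u_j\rangle\ge\|g_j\|^2/L$. By Lemma 2.2,

$$\|Gx-Gx'\|^2\le\|x-x'\|^2-\alpha\Big(\frac2L-\alpha\Lambda\Big)\sum_j\|g_j\|^2.$$

Also $\|(I-G)x-(I-G)x'\|^2\le\alpha^2M\sum_j\|g_j\|^2$. So $G$ is nonexpansive, and it is averaged if $\alpha L\Lambda<2$. Lemma 2.1 gives the convergence.

(ii) We first construct one expanding cycle. Choose $0<L'<L$ with $\alpha L'\Lambda>2$, and a unit eigenvector $w$ of $W$ for $\Lambda$ with positive entries. In (2.2), take $x=e_1$ and

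$$g_j=\varepsilon w_je_2+\varepsilon^2\Big(\frac{w_j^2}{L'}+\alpha w_j\sum_{k<j}(1-W_{kj})w_k\Big)e_1.$$

Then $\langle g_j,y_j\rangle=\varepsilon^2w_j^2/L'+O(\varepsilon^4)$ and $\|g_j\|^2=\varepsilon^2w_j^2+O(\varepsilon^4)$. By Lemma 2.2,

$$\|x^+\|^2=1+\varepsilon^2\alpha(\alpha\Lambda-2/L')+O(\varepsilon^4).$$

For small $\varepsilon$, Lemma 2.5 therefore gives an admissible $A$, a number $\rho>1$ and a rotation $R$ with

$$G[A]e_1=\rho Re_1. \tag{3.4}$$

Next we find an orbit whose inner points are all distinct. In Lemma 2.6, take $b_j=0$, $\lambda_j=\delta$ for $j<M$, and $\lambda_M=1-(M-1)\delta$. For the functions $f_j^0$ we have $y_j=r_jx$ and $x^+=rx$, where

$$r_j=1-\alpha L\delta\sum_{k<j}(1-W_{kj})r_k,\qquad r=1-\alpha L\sum_j\lambda_jr_j.$$

As $\delta\to0$, all $r_j$ tend to $1$. Since $1-W_{kj}$ is positive and increasing in $j>k$, we have $1=r_1>\dots>r_M>0$ for small $\delta$. It follows that $r$ tends to $1-\alpha L\in(-1,1)$ strictly from above. Fix $\delta$ so small that $0<|r|<r_M$. Then the points

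$$y_{n,j}=r^{-n}r_je_1\qquad(n\ge1,\ 1\le j\le M)$$

have distinct nonzero norms, which tend to infinity.

Apply Lemma 2.6 to these points, leaving the functions unchanged near $0$. Assign to $y_{n,j}$ the index $j$ and the matrix $R^{-n}A_jR^n$. The gradients at the inner points are unchanged, so

$$G(r^{-n}e_1)=r^{-n+1}e_1,\qquad DG(r^{-n}e_1)=R^{-n}G[A]R^n.$$

By (3.4), this derivative sends $R^{-n}e_1$ to $\rho R^{-n+1}e_1$. The chain rule gives $\|D(G^n)(r^{-n}e_1)\|\ge\rho^n$. $\square$

Sensitivity to the initial point does not by itself prevent convergence. To bound $\tau_M(\mu)$ from above, we construct periodic orbits.

**Proposition 3.3.** *Let $0<\mu<\infty$, and suppose that $G[A]$ has the eigenvalue $-1$ for some admissible $A$ on $\mathbb R^d$. Then there are convex $C^\infty$ components on $\mathbb R^d$, with sum $\frac L2\|x\|^2$, for which $G$ has both a fixed point and an orbit of least period two.*

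*Proof.* In (2.2), take $g_1=e_1$, $g_M=-e_1$ and all other $g_j=0$. Then $x^+=x$, and the points $y_j=x-\alpha(1-W_{1j})e_1$ are distinct. Choose $x$ so that $\sum_jy_j=0$.

Put $\lambda_j=1/M$ and $b_j=g_j-\frac LMy_j$. Then $\sum_jb_j=0$ and $\nabla f_j^0(y_j)=g_j$. Apply Lemma 2.6 with the index $j$ and the matrix $A_j$ at $y_j$. The resulting map satisfies $G(x+h)=x+G[A]h$ for all small $h$. If $h$ is a small eigenvector for $-1$, then $G$ interchanges $x+h$ and $x-h$. $\square$

**Theorem 3.4.** *For all $M\ge2$ and $0<\mu<\infty$,*

$$\frac2{\Lambda_M(\mu)}\le\tau_M(\mu)\le\frac{32}{\Lambda_M(\mu)}. \tag{3.5}$$

*Moreover:*

(i) *for fixed $\mu<1$, $\tau_M(\mu)\to2(1-\mu)/(1+\mu)$ as $M\to\infty$;*

(ii) *$j_{1,1}^2/4-o(1)\le M\tau_M(1)\le16$ as $M\to\infty$;*

(iii) *for fixed $\mu>1$, $M\tau_M(\mu)\to2$ as $M\to\infty$;*

(iv) *for fixed $M$, $\tau_M(\mu)\to2/M$ as $\mu\to\infty$, although $\tau_M(\infty)=2$.*

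*Proof.* All lower bounds follow from Theorem 3.2(i) and Lemma 2.4. For the upper bounds we take $C_i=H$ and use Proposition 3.3.

*Step 1: examples on the line.* Let $J$ be a set of $K$ indices with $W_{kj}\ge1-\eta$ for all $k,j\in J$, where $0\le\eta<1/2$. We claim that

$$\tau_M(\mu)\le\frac2{(1-2\eta)K}. \tag{3.6}$$

Suppose $\alpha L$ exceeds the right side. Choose $\theta\in(\eta,1/2)$ with $\alpha LK(\theta-\eta)>1$. In (2.2), take $x=\theta\alpha K$, with $g_j=1$ on $J$ and $g_j=0$ elsewhere. For $j\in J$, we have $y_j\ge\alpha K(\theta-\eta)>1/L$.

Put $a_j=1/y_j$ on $J$ and $a_j=0$ elsewhere. Then $a\in[0,L]^M$ and $G[a]=1-1/\theta<-1$, whereas $G[0]=1$. By continuity, $G[\cdot]$ takes values on both sides of $-1$ in the connected set $(0,L)^M$. It therefore takes the value $-1$ there, and (3.6) follows.

Now let $\eta=1/4$, and let $K$ be the largest possible size of $J$. Fix $j$ and an integer $i\ge0$. The indices $k\le j$ with $(3/4)^{i+1}<W_{kj}\le(3/4)^i$ form such a set $J$, by (1.2). So do the corresponding indices $k\ge j$. Every row sum of $W$ is therefore at most $2K\sum_{i\ge0}(3/4)^i=8K$. Thus $\Lambda\le8K$, and (3.6) proves (3.5).

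Three other choices in (3.6) give the upper bounds in (ii)–(iv). The last two use (2.4).

- For (ii), take $J=\{1,\dots,\lceil M/4\rceil\}$ and $\eta=1/4$.
- For (iii), take $J=\{1,\dots,M-\lceil\sqrt M\rceil\}$ and $\eta=\mu^{-\sqrt M}$.
- For (iv), take all indices and $\eta=1/\mu$.

*Step 2: a half turn in the plane.* Fix $\mu<1$, and put $\sigma=\frac{1+\mu}{2(1-\mu)}$. Fix $\alpha$ with $\alpha L\sigma>1$. To prove (i), it suffices to produce the eigenvalue $-1$ for all large $M$.

Let $\delta=\pi/M$, $\ell=2\sin(\delta/2)$ and $z_j=(\cos j\delta,\sin j\delta)$. Begin with $\alpha g_j=z_{j-1}-z_j$ and $x=\frac\alpha2\sum_jg_j=z_0$. Then $\|\alpha g_j\|=\ell$, and by (2.3),

$$y_j=z_{j-1}+\alpha\sum_{k<j}W_{kj}g_k=z_{j-1}+O(\ell).$$

Taking inner products gives

$$\langle\alpha g_j,y_j\rangle=\ell^2\sigma_j,\qquad\sigma_j=\frac12+\sum_{k<j}W_{kj}\cos((j-k)\delta).$$

Again by (2.3), $|\sigma_j|\le\sigma$ for all $j$, and $\sigma_j\to\sigma$ uniformly for $\sqrt M\le j\le M-\sqrt M$.

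For each of the remaining $O(\sqrt M)$ indices, add $2\sigma\ell^2z_{j-1}$ to $\alpha g_j$. Then redefine $x=\frac\alpha2\sum_jg_j$ and recompute (2.2). The point $x$ and all inner points move by $O(\sqrt M\ell^2)=o(\ell)$. The product $\langle\alpha g_j,y_j\rangle$ changes by $2\sigma\ell^2+o(\ell^2)$ at a modified index, and by $o(\ell^2)$ at any other index. Hence, uniformly in $j$,

$$\langle\alpha g_j,y_j\rangle\ge(\sigma-o(1))\ell^2,\qquad\|\alpha g_j\|^2=(1+o(1))\ell^2.$$

Since $\alpha L\sigma>1$, Lemma 2.5 applies for large $M$. It gives an admissible $A$ with $G[A]x=x^+=-x$, where $x\ne0$. $\square$

*Remark 3.5.* These periodic orbits lie close to a fixed point. They show that the iterates can fail to converge, and they do not contradict the bound on objective values in [11, Proposition 3.1].

If $\nabla f_j$ is known to be $L_j$-Lipschitz, the proof of Theorem 3.2(i) works with $L\Lambda$ replaced by the largest eigenvalue of $(\sqrt{L_kL_j}\,W_{kj})$. This eigenvalue is at most $\sum_jL_j$. Thus $\alpha<2/\sum_jL_j$ is safe for every $\mu$.

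### 3.3. Components with a common minimizer

If all components are minimized at one feasible point, the iterates can be compared with that point instead of with another run. Lemma 2.3 then applies again, and the stepsizes may be chosen dynamically.

**Theorem 3.6.** *Suppose that some point of $C$ minimizes every $f_j$ over $H$. Let $\mu\in[0,\infty]$, and assume*

$$0<\inf_n\alpha_n\le\sup_n\alpha_n<\frac1L\Big(1+\frac1\Lambda\Big).$$

*Then $\{x_n\}$ converges weakly to a solution of (1.1). In particular, $\alpha_n\equiv1/L$ works for all $M$ and $\mu$.*

*Proof.* Normalize so that $\min f_j=0$. Then every solution $p$ satisfies $f_j(p)=0$ and $\nabla f_j(p)=0$ for all $j$. Consider one cycle, with $g_j=\nabla f_j(y_j)$, and put

$$c_j=\langle g_j,y_j-p\rangle-f_j(y_j).$$

Convexity gives $f_j(p+h)\ge\langle g_j,h\rangle-c_j$, while (2.1) gives $f_J(p+h)\le\frac L2\|h\|^2$. Summing over $J$ and taking $h=L^{-1}\sum_{j\in J}g_j$, we obtain

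$$\Big\|\sum_{j\in J}g_j\Big\|^2\le2L\sum_{j\in J}c_j.$$

By Lemma 2.3, $Q(g)\le2L\sum_jc_j$. By (2.1), also $\|g_j\|^2\le2Lf_j(y_j)$. Adding these inequalities gives

$$2L\sum_j\langle g_j,y_j-p\rangle\ge Q(g)+\sum_j\|g_j\|^2.$$

Put $\kappa=1-\Lambda\max\{L\sup_n\alpha_n-1,0\}>0$. The proof of Lemma 2.3 shows that $Q(g)\ge0$. Lemma 2.2 therefore yields

$$\|x_{n,M}-p\|^2\le\|x_n-p\|^2-\frac{\kappa\alpha_n}L\sum_j\|\nabla f_j(x_{n,j-1})\|^2.$$

By convexity of the squared norm and the projection inequality,

$$\|x_{n+1}-p\|^2\le\|x_{n,M}-p\|^2-\sum_i\beta_i\operatorname{dist}(x_{n,M},C_i)^2.$$

Thus $\|x_n-p\|$ is nonincreasing, and both subtracted terms tend to zero. It follows that $x_{n,j}-x_n\to0$, $\nabla f(x_n)\to0$ and $\operatorname{dist}(x_n,C_i)\to0$. Moreover,

$$0\le f(x_n)\le\langle\nabla f(x_n),x_n-p\rangle\to0.$$

By weak lower semicontinuity, every weak cluster point solves (1.1). Lemma 2.1(iii) completes the proof. $\square$

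A common minimizer does not restore the whole range $\alpha L<2$.

**Example 3.7.** Let $C_i=H=\mathbb R^2$, $M=2$, $\mu=3$, $\alpha=1/8$ and $c=223/16$. Let $h$ be the even function with $h(0)=0$ and $h'(u)=\min\{cu,834\}$ for $u\ge0$. Put

$$f_1(u,v)=\tfrac c2u^2-h(u)+\tfrac12(u+2v)^2,\qquad f_2(u,v)=h(u)+\tfrac12(u-2v)^2.$$

Both functions are convex and even, so both are minimized at $0$. Their sum has Hessian $\operatorname{diag}(255/16,\,8)$, and hence $\alpha L=255/128<2$. From $x_0=(64,-1)$ we compute

$$\nabla f_1(x_0)=(120,124),\qquad x_{0,1}=(241/4,\,-39/8),\qquad\nabla f_2(x_{0,1})=(904,-140).$$

The two gradients add up to $16x_0$, so $x_1=-x_0$. By evenness, $x_n=(-1)^nx_0$ for all $n$.

## 4. Conclusion

The stepsize range $\alpha<2/L$ shared by IGA and SDA extends to the whole of Algorithm 1.1 for quadratic components. For general convex components and $0<\mu<\infty$, the exact stability bound is $2/(L\Lambda_M(\mu))$. The same quantity gives the convergence bound within a factor $16$ for all parameters, and asymptotically exactly for each $\mu\ne1$. In particular, a range of $\alpha L$ independent of the number of components exists precisely when $\mu<1$ or $\mu=\infty$.

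Two questions remain open. We have not determined $\tau_M(\mu)$ exactly for finite $M$, nor its asymptotic constant at $\mu=1$. For components with a common feasible minimizer, we have shown only that the best threshold valid for all $M$ and $\mu$ lies in $[1,255/128]$.
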